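\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bg}{\boldsymbol{\gamma}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\coker}{coker}
\DeclareMathOperator{\Sym}{Sym}

\begin{document}

\title{Bauer-type theorem for fractional and nonlocal action principles of nonlinear dissipative systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lagrangians containing fractional derivatives of nonlinear functions were proposed in order to bring nonlinear dissipative systems under Hamilton's principle. We determine the force laws for which this aim can be reached exactly by a real action, fractional or otherwise, varied with fixed endpoints. Let $R(t,q,\dot q)$ be a smooth force of at most linear growth, with at least two degrees of freedom. We prove that $\ddot q=R-\nabla V$ has a least action principle on all short intervals, for every smooth compactly supported potential $V(t,q)$, if and only if $R$ comes from a Lagrangian of Caldirola--Kanai type. The friction is then linear, isotropic and independent of position. The action may be nonlocal and may depend in any way on $V$ and on the interval. We require that it be $C^1$, satisfy a standard boundedness and compactness condition, have exactly the motions as stationary points, and have a local minimizer for each pair of endpoints. The same classification holds, without minimality or growth assumptions, for stationary principles whose second variation is continuous, Fredholm, and reproduces the linearized motion. As an illustration, we give an autonomous pair of damped oscillators with no principle of either kind on a given interval.
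\end{abstract}

\noindent\textbf{Keywords:} Fractional calculus of variations; Bauer-type theorem; nonlinear dissipative systems; inverse problem

\section{Introduction}

Hamilton's principle describes the motions of a conservative system as the paths that make an action stationary among all paths with the same endpoints. Whether friction can be described in this way is an old question. In 1931 Bauer \cite{Bauer} gave a negative answer for linear systems with constant coefficients, within the classical framework. The best known way around his result is the Lagrangian $e^{\gamma t}(\frac12|\dot q|^2-V)$ of Bateman, Caldirola and Kanai \cite{Bateman,Caldirola,Kanai}. It produces the force $-\gamma\dot q$ in any potential $V$, but it needs the same coefficient $\gamma$ in all directions and at all points.

Fractional calculus entered the problem with Riewe \cite{Riewe1,Riewe2}, who represented linear friction by the square of a half-order derivative. Lazo and Krumreich \cite{LK} gave a real version of his Lagrangian with Caputo derivatives. In order to reach nonlinear systems, Lazo \cite{Lazo} and Lazo, Frederico and Carvalho-Neto \cite{LFC} allowed the Lagrangian to depend on fractional derivatives of nonlinear functions of the path. In all these works the equation of motion is recovered only after the time interval is shrunk to a point. One would like to know whether a better choice of the Lagrangian, of the functions, or of the fractional operator gives the dissipative motions exactly. For a recent attempt to remove the limit, by means of a complex Lagrangian, see \cite{KN}.

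The known negative results do not decide this question. The Helmholtz conditions and the classification of Douglas \cite{Douglas} concern local Lagrangians. Dreisigmeyer and Young \cite{DY} proved that the variation of a quadratic nonlocal functional cannot equal a retarded derivative unless its order is an even integer. This leaves open the possibility that a different variational equation has the same solutions. That possibility is real, since Tonti's integrating operators \cite{Tonti} give such an equation when the linearized problem is invertible.

In the present work we show that, for nonlinear systems with at least two degrees of freedom, there are obstructions that nonlocality cannot remove. We fix a smooth force law $R$ and ask whether $\ddot q=R-\nabla V$ has an action principle for every smooth compactly supported potential $V(t,q)$. A new real functional may be chosen for each potential and each interval. We consider least action principles, under a compactness condition that is implied by the usual convexity and growth assumptions, and stationary principles with a nondegenerate Jacobi equation (Definitions \ref{def:L} and \ref{def:N}). For the first kind we assume that $R$ grows at most linearly. Our main result is that, in both cases and on short intervals, the answer is positive exactly for the forces of Caldirola--Kanai type. For every other force law, an arbitrarily weak potential force destroys all such principles at once. The result does not concern the limiting prescription mentioned above, complex actions, or principles with doubled variables \cite{Bateman,Galley}.

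Both obstructions are read from the map that sends a motion to its endpoints. The first rests on the fact that gradient maps and general maps have different singularities of corank two \cite{AGV}. This difference was studied for Hamiltonian boundary value problems by McLachlan and Offen \cite{MO}, which is the closest work that we know. The second obstruction is topological, and it assumes nothing about second variations. If the Jacobi matrix makes a full turn along a contractible loop of motions, then these motions are not minimizers of any admissible action. The proof combines Galerkin approximation \cite{Browder}, the classical computation of the index of a minimum \cite{KZ}, and the $J$-homomorphism, whose use for families of equations we borrow from bifurcation theory \cite{Alexander}. We then show that two small kicks produce both obstructions whenever the force is not of Caldirola--Kanai type.

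The paper has five sections. Section \ref{sec:pre} defines the two kinds of action principle and relates them to fractional Lagrangians. The obstructions and the Bauer-type theorem are proved in Section \ref{sec:main}. Section \ref{sec:ex} contains examples, including an autonomous one, and Section \ref{sec:con} our conclusions.

\section{Caputo Derivatives and Action Principles}
\label{sec:pre}

For $0<\alpha<1$ and $u\in H^1(a,b)$, the left and right Caputo derivatives are
\[
{}_a^CD_t^\alpha u=\frac1{\Gamma(1-\alpha)}\int_a^t\frac{\dot u(s)\,ds}{(t-s)^\alpha},\qquad
{}_t^CD_b^\alpha u=\frac{-1}{\Gamma(1-\alpha)}\int_t^b\frac{\dot u(s)\,ds}{(s-t)^\alpha}.
\]
Convolution with an integrable kernel is compact on $L^2(a,b)$, so both are compact operators from $H^1$ to $L^2$. The actions that motivate us are
\begin{equation}\label{frac}
S(q)=\int_a^bL(t,q,\dot q,z)\,dt,\qquad z=\big(D^{\alpha_1}f_1(t,q),\dots,D^{\alpha_n}f_n(t,q)\big).
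\end{equation}
Here $q:[a,b]\to\R^d$, the real functions $L(t,q,v,z)$ and $f_i$ are smooth, and each $D^{\alpha_i}$ is a left or right Caputo derivative.

We compare actions with a system
\begin{equation}\label{ode}
\ddot q=F(t,q,\dot q),\qquad t\in[a,b],\quad q\in\R^d,
\end{equation}
where $F$ is smooth. A \emph{motion} is a solution defined on all of $[a,b]$. The initial data $x=(q(a),\dot q(a))$ of the motions form an open set $\M\subset\R^{2d}$. We write $q_x$ for the motion with data $x$, and $T_x$ for the $2d$-dimensional space of solutions of the linearization of \eqref{ode} along $q_x$. The \emph{endpoint map} and the \emph{Jacobi matrix} are
\begin{equation}\label{endpoint}
\Pi(x)=(q_x(a),q_x(b)),\qquad J_x(t)=\frac{\partial q_x(t)}{\partial\dot q(a)},\qquad\text{so that}\qquad
d\Pi(x)=\begin{pmatrix}I&0\\ *&J_x(b)\end{pmatrix}.
\end{equation}
A motion is \emph{regular} if $J_x(b)$ is invertible. It has \emph{no conjugate points} if $J_x(t)$ is invertible for $a<t\le b$.

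A \emph{path space} is a separable reflexive Banach space $X$ of maps $[a,b]\to\R^d$ with continuous inclusions $C^k\subset X\subset W^{1,1}$ for some $k$. The subspace of paths vanishing at $a$ and $b$ is denoted by $X_0$. Stationary points and local minimizers are understood with respect to variations in $X_0$.

\begin{definition}[Least action principle]\label{def:L}
System \eqref{ode} has a least action principle on $[a,b]$ if there are a path space $X$ and a functional $S\in C^1(X,\R)$ such that:
\begin{itemize}
\item[(L1)] $S'(q)$ vanishes on $X_0$ if and only if $q$ is a motion;
\item[(L2)] $S'$ is bounded on bounded sets, and if $p_n\rightharpoonup p$ and $\limsup S'(p_n)[p_n-p]\le0$, then $p_n\to p$;
\item[(L3)] every pair of endpoints is joined by a local minimizer of $S$.
\end{itemize}
\end{definition}

The compactness in (L2) is the condition $(S)_+$ of nonlinear analysis \cite{Browder}. It plays the role of convexity in the velocity.

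\begin{definition}[Nondegenerate stationary principle]\label{def:N}
System \eqref{ode} has a nondegenerate stationary principle on $[a,b]$ if there is a real functional, stationary at every motion, whose second variation at $q_x$ extends to a bounded symmetric bilinear form $H_x$ on a path space $X$, such that:
\begin{itemize}
\item[(N1)] $H_x$ is continuous in $x$, and the operator $X_0\to X_0^*$ that it defines is Fredholm;
\item[(N2)] $\{\xi\in X: H_x(\xi,\eta)=0\text{ for all }\eta\in X_0\}=T_x$.
\end{itemize}
\end{definition}

Condition (N2) says that the Jacobi equation of the action is equivalent to the linearized equation of motion. It replaces the invertibility of the multiplier in the classical inverse problem. Conjugate points and indefinite kinetic energies are allowed.

We say that \eqref{frac} is of \emph{Tonelli type} if $S$ is coercive on each class of $H^1$ paths with fixed endpoints and if, for $q$ in any bounded set, there are $C,c>0$ with
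\[
L_{vv}\ge cI,\qquad |L|+|L_q|\le C(1+|v|^2+|z|^2),\qquad |L_v|+|L_z|\le C(1+|v|+|z|).
\]
The next lemma is standard in spirit; compare \cite{BOT}.

\begin{lemma}\label{lem:frac}
Let $X=H^1$. If \eqref{frac} is of Tonelli type, then $S$ is $C^1$ and satisfies \textup{(L2)} and \textup{(L3)}. If we assume instead only that $L_{vv}$ is everywhere invertible, then its second variation along the motions of \eqref{ode} is bounded and satisfies \textup{(N1)}.
\end{lemma}

\begin{proof}
The map $q\mapsto z$ is $C^1$ from $H^1$ to $L^2$, with derivative bounded on bounded sets. The growth conditions give the same properties for $S$. Let $p_n\rightharpoonup p$. Then $p_n\to p$ uniformly. By compactness, $z(p_n)\to z(p)$ and $D^{\alpha_i}[\partial_qf_i(t,p_n)(p_n-p)]\to0$ in $L^2$. Moreover $L_v(t,p_n,\dot p,z(p_n))$ converges in $L^2$. Hence
\[
S'(p_n)[p_n-p]=\int_a^bL_v(t,p_n,\dot p_n,z(p_n))\cdot(\dot p_n-\dot p)\,dt+o(1)\ge c\|\dot p_n-\dot p\|_{L^2}^2+o(1),
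\]
which gives (L2). By Lemma \ref{lem:wlsc} below, $S$ is weakly lower semicontinuous, and (L3) follows from coercivity.

For the second assertion, all coefficients of the second variation along $q_x$ are continuous in $(t,x)$. The form is the sum of $\int L_{vv}\dot\xi\cdot\dot\eta\,dt$ and a compact form. On $X_0$ the first term is the compression of an invertible operator on $L^2$ to a subspace of finite codimension, so it is Fredholm.
\end{proof}

\begin{remark}\label{rem:tonti}
These definitions go well beyond classical Lagrangians. Suppose that $F$ is affine in $(q,\dot q)$ and that its motions are regular. Then the linear part of $q\mapsto\ddot q-F$ is an isomorphism from $H_0^1$ onto $H^{-1}$. Consequently, the functional $\frac12\|\ddot q-F\|_{H^{-1}}^2$, of the kind used in \cite{Tonti}, satisfies both definitions, whether or not the Helmholtz conditions hold.
\end{remark}

\section{Obstructions to Action Principles and a Bauer-type Theorem}
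\label{sec:main}

From now on $d\ge2$. We first obtain two necessary conditions that involve only the endpoint map. We then show that both can be violated unless the force has a very special form.

\subsection{An obstruction to stationary action}

\begin{definition}
A point $x$ is a \emph{transversal corank-two point} of $\Pi$ if $\ker d\Pi(x)$ has dimension two and the map $\nu\mapsto d^2\Pi(x)(\nu,\cdot)$ from $\R^{2d}$ to $\operatorname{Hom}(\ker d\Pi(x),\coker d\Pi(x))$ is onto.
\end{definition}

This map is the intrinsic derivative, and it does not depend on coordinates \cite{GG}. Equivalently, the $2\times2$ Schur complement of an invertible block of $d\Pi$ of size $2d-2$ vanishes at $x$ and is a submersion there. Such points therefore persist under $C^2$-small perturbations of $\Pi$.

\begin{theorem}\label{thm:A}
If $\Pi$ has a transversal corank-two point, then \eqref{ode} has no nondegenerate stationary principle on $[a,b]$.
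\end{theorem}

\begin{proof}
Suppose that it has one. For $w\in\R^{2d}$, let $\xi_w\in T_x$ have initial data $w$. By (N2) there is a matrix $P_x$, continuous in $x$, such that $H_x(\xi_w,\eta)=P_xw\cdot(\eta(a),\eta(b))$ for all $\eta\in X$. Symmetry gives
\begin{equation}\label{sym}
P_xw\cdot d\Pi(x)w'=P_xw'\cdot d\Pi(x)w.
\end{equation}
A symmetric Fredholm operator $X_0\to X_0^*$ has index zero. Hence the operator $X\to X_0^*$ defined by $H_x$ has index $2d$. Its kernel is $T_x$, so it is onto. If $d\Pi(x)w=0$ and $P_xw=0$, then $\xi_w\in X_0$ and $H_x(\eta,\xi_w)=0$ for all $\eta\in X$. Thus all of $X_0^*$ annihilates $\xi_w$, and $w=0$.

It follows that $P_x$ is injective on $K=\ker d\Pi(x)$. By \eqref{sym}, $P_xK$ is orthogonal to the range of $d\Pi(x)$. So $P_x$ identifies $K$ with the dual of the cokernel. Now take $w,w'\in K$, write \eqref{sym} at $x+s\nu$, divide by $s$ and let $s\to0$. We obtain
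\[
P_xw\cdot d^2\Pi(x)(\nu,w')=P_xw'\cdot d^2\Pi(x)(\nu,w).
\]
If $\dim K=2$, the intrinsic derivative takes its values in a three-dimensional space of symmetric forms, and it cannot be onto.
\end{proof}

\subsection{An obstruction to least action}

\begin{definition}
A \emph{twisted loop} is a loop of regular motions that is contractible in $\M$ and along which $d\Pi$ is a noncontractible loop in $GL_{2d}(\R)$.
\end{definition}

Twisted loops persist under perturbations of $F$ that are $C^1$-small on compact sets. We need the following classical fact about the $J$-homomorphism \cite{Whitehead}. If $n\ge3$ and $\Lambda_\theta$ is a noncontractible loop in $GL_n(\R)$, then the Hopf construction of
\begin{equation}\label{hopf}
S^1\times S^{n-1}\to S^{n-1},\qquad(\theta,u)\mapsto\Lambda_\theta u/|\Lambda_\theta u|,
\end{equation}
is the nonzero element of $\pi_{n+1}(S^n)$. The Hopf construction of a map that does not depend on $\theta$ is trivial, so \eqref{hopf} is not homotopic to such a map.

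Two lemmas allow us to use this fact in a path space.

\begin{lemma}\label{lem:wlsc}
Let $S\in C^1(X,\R)$ satisfy \textup{(L2)}. If $p_n\rightharpoonup p$ and $\limsup S(p_n)\le S(p)$, then $p_n\to p$. In particular, $S$ is sequentially weakly lower semicontinuous.
\end{lemma}

\begin{proof}
Otherwise we pass to a subsequence with $\|p_n-p\|$ bounded away from zero. For $0<s\le1$, condition (L2) applied to subsequences of $p+s(p_n-p)$ gives
\[
\liminf_{n\to\infty} S'(p+s(p_n-p))[p_n-p]>0.
\]
These quantities are uniformly bounded. Integrating in $s$ and using Fatou's lemma, we get $\liminf S(p_n)>S(p)$, a contradiction.
\end{proof}

Let $\mathcal K\subset\M$ be compact. Choose $c\in(a,b)$ so close to $a$ that $J_x(c)$ is invertible for all $x\in\mathcal K$. Let $\chi_0,\chi_1$ be smooth scalar functions whose values at $(a,c,b)$ are $(0,1,0)$ and $(0,0,1)$. Then
\[
X_0=Z\oplus\chi_0\R^d,\qquad Z=\{u\in X_0:u(c)=0\}.
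\]
Fix increasing finite-dimensional subspaces $Z_N$ with dense union in $Z$, and put $E_N=Z_N\oplus\chi_0\R^d$. A \emph{slice} is a pair $(x,\iota)$, where $x\in\mathcal K$ and $\iota:X_0\to X$ is a bounded linear map that is the identity on $Z$ and satisfies $\iota u\notin T_x$ for $u\ne0$.

\begin{lemma}\label{lem:slice}
Let $S\in C^1(X,\R)$ satisfy \textup{(L1)} and \textup{(L2)}, and let $\mathcal P$ be a norm-compact set of slices. There is $r_*>0$ with the following property. For each $r\in(0,r_*)$ there are $\kappa>0$ and $N_0$ such that, whenever $(x,\iota)\in\mathcal P$ and $r\le\|u\|\le r_*$,
\begin{itemize}
\item[(i)] the restriction of $S'(q_x+\iota u)$ to $X_0$ has norm at least $\kappa$;
\item[(ii)] its restriction to $E_N$ is nonzero if $N\ge N_0$ and $u\in E_N$.
\end{itemize}
\end{lemma}

\begin{proof}
Each $\iota$ is an injective finite-rank perturbation of the inclusion. It therefore has closed range and is bounded below, uniformly on $\mathcal P$.

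We claim that for some $r_*$ no path $q_x+\iota u$ with $0<\|u\|\le r_*$ is a motion. Otherwise $q_{x_n}+\iota_nu_n=q_{x_n'}$, with $(x_n,\iota_n)\to(x,\iota)$ and $0\ne u_n\to0$. Since $q_{x_n'}\to q_x$ in $W^{1,1}$, along a subsequence the positions and velocities converge at some time. Hence $x_n'\to x$. The map $x\mapsto q_x\in X$ is $C^1$, and its differential is injective with range $T_x$. So a subsequence of $\iota_nu_n/|x_n'-x_n|$ converges to a nonzero element of $T_x$. This element lies in the range of $\iota$, a contradiction.

Suppose now that (i) or (ii) fails. We get $p_n=q_{x_n}+\iota_nu_n$, with $r\le\|u_n\|\le r_*$, such that $S'(p_n)|_{X_0}\to0$, or such that $u_n\in E_{N_n}$ and $S'(p_n)|_{E_{N_n}}=0$ with $N_n\to\infty$. Write $u_n=z_n+\chi_0e_n$. We may assume that $(x_n,\iota_n)\to(x,\iota)$, $z_n\rightharpoonup z$ and $e_n\to e$. Put $u=z+\chi_0e$ and $p=q_x+\iota u$. Then $p_n-p-(z_n-z)\to0$.

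In both cases $S'(p_n)[z_n-z]\to0$; in the second case, approximate $z$ by elements of $Z_{N_n}$. By (L2), $p_n\to p$, so $r\le\|u\|\le r_*$ and $S'(p)|_{X_0}=0$. By (L1), $p$ is a motion, contrary to the claim.
\end{proof}

\begin{theorem}\label{thm:B}
Let $S\in C^1(X,\R)$ satisfy \textup{(L1)} and \textup{(L2)}. A motion that can be joined to a twisted loop by a path of regular motions is not a local minimizer of $S$.
\end{theorem}

\begin{proof}
Suppose that it is. Let $\mathcal G$ be the union of the loop $x(\theta)$ and the joining path. Choose $\mathcal K$ to contain $\mathcal G$ and a contraction of the loop to a point $x_*$. Let $\iota_0$ be the inclusion of $X_0$ in $X$, and define
\[
\iota_1(z+\chi_0e)=z-\chi_1e,\qquad \Lambda_\theta=J_{x(\theta)}(b)J_{x(\theta)}(c)^{-1},\qquad\hat\Lambda_\theta(z+\chi_0e)=z+\chi_0\Lambda_\theta e.
\]
Let $\mathcal P$ consist of the pairs $(x,\iota_0)$ with $x\in\mathcal G$, the pairs $(x,\iota_1)$ with $x\in\mathcal K$, and the pairs
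\begin{equation}\label{slices}
\big(x(\theta),\,(1-s)\iota_0+s\,\iota_1\hat\Lambda_\theta\big),\qquad0\le s\le1.
\end{equation}
The first two families consist of slices because $J_x(b)$, respectively $J_x(c)$, is invertible. For the third, suppose that the image of $z+\chi_0e$ is $\xi\in T_{x(\theta)}$. Then $\xi(a)=0$, $\xi(c)=(1-s)e$ and $\xi(b)=-s\Lambda_\theta e$. Since also $\xi(b)=\Lambda_\theta\xi(c)$, we find $e=0$, and then $\xi=z=0$.

Let $r_*$ be given by Lemma \ref{lem:slice}. For $x\in\mathcal G$ put $f_x(u)=S(q_x+u)-S(q_x)$, and let $\B_r$ be the open ball of radius $r$ in $X_0$. The only critical point of $f_x$ in $\B_{r_*}$ is $0$.

\medskip
\emph{Step 1: all motions in $\mathcal G$ are local minimizers.}
Take $\kappa$ for $r=r_*/4$, and choose $\delta<r_*/4$ such that $f_x<\kappa r_*/8$ on $\B_\delta$ for all $x\in\mathcal G$. We claim that if $0$ is a local minimizer of $f=f_x$, then $f>0$ on $\B_\delta\setminus\{0\}$.

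The minimum is strict, since $0$ is an isolated critical point. By Lemma \ref{lem:wlsc} there are $\delta'<\delta$ and $m>0$ such that $f\ge0$ on $\B_{\delta'}$ and $f\ge m$ on its boundary. On $\B_{r_*}\setminus\{0\}$ take a pseudo-gradient field, that is, a locally Lipschitz $Y$ with $\|Y\|\le1$ and $f'[Y]\le-\frac12\|f'\|$. The nonempty open set $\mathcal U=\{0<\|u\|<\delta',\ f<m\}$ is forward invariant under its flow.

Consider the points of $\B_\delta\setminus\{0\}$ whose forward orbits remain in $\{f\ge0\}$. They form a relatively closed set. Such an orbit cannot cross the shell $r_*/4\le\|u\|\le r_*/2$, since this would lower $f$ by at least $\kappa r_*/8$. It cannot stay away from $0$ either: it would then exist for all time, and $f$ would tend to $-\infty$ by Lemma \ref{lem:slice}(i). So this closed set consists exactly of the points whose orbits enter $\mathcal U$, and it is also open and nonempty. By connectedness, $f\ge0$ on $\B_\delta$. A zero of $f$ there is a critical point, and the claim follows.

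By the claim, the set of local minimizers is closed in $\mathcal G$. To see that it is open, let $x$ belong to it and let $x_n\to x$ in $\mathcal G$. Let $u_n$ minimize $f_{x_n}$ on $\overline\B_{\delta/2}$. Every weak limit point $u$ of $(u_n)$ satisfies $f_x(u)\le0$, so $u=0$. Lemma \ref{lem:wlsc} gives $u_n\to0$. For large $n$, therefore, $u_n$ is a critical point, and $u_n=0$. Since $\mathcal G$ is connected, Step 1 is complete.

\medskip
\emph{Step 2: the gradient along the loop is homotopic to the identity.}
By Step 1 and Lemma \ref{lem:wlsc},
\[
m(r)=\inf\{f_x(u):x\in\mathcal G,\ r\le\|u\|\le\delta/2\}>0\qquad(0<r\le\delta/2).
\]
Choose $r_1<\delta/2$ and then $r_0<r_1$ such that, for all $x\in\mathcal G$ and all $\theta$,
\[
f_x<m(\delta/2)\text{ on }\overline\B_{r_1},\quad r_1\|\hat\Lambda_\theta\|\le r_*,\qquad
f_x<\tfrac12m(r_1)\text{ on }\overline\B_{r_0},\quad r_0\|\hat\Lambda_\theta^{-1}\|\le r_1.
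\]
Fix $E=E_N$ with $N\ge N_0(r_0)$ and $\dim E\ge2d$. Put an inner product on $E$, and let $g_{x,\iota}(u)\in E$ represent $S'(q_x+\iota u)|_E$. For $(x,\iota)\in\mathcal P$ this vector is nonzero on the shell $r_0\le\|u\|\le r_*$ of $E$. All homotopies below are through maps $S^1\times\mathbb S\to E\setminus\{0\}$, where $\mathbb S=\{u\in E:\|u\|=r_1\}$.

The field $g_\theta=g_{x(\theta),\iota_0}$ is the gradient of $f_{x(\theta)}|_E$. Mollifying in $u$, we get a field $\tilde g_\theta$ with $\tilde g_\theta\cdot g_\theta>0$ on the shell, so the two are homotopic. Let $\phi_t$ be the flow of $-\tilde g_\theta$. Inside $\overline\B_{\delta/2}$ the function $f_{x(\theta)}$ decreases along it at a uniform rate wherever $f_{x(\theta)}\ge\frac12m(r_1)$. Hence an orbit starting at $u\in\mathbb S$ stays in $\B_{\delta/2}$ and never returns to $u$. At some time $t_1$, independent of $\theta$ and $u$, it lies in $\B_{r_1}$. The homotopies
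\[
\frac{u-\phi_t(u)}t\quad(0\le t\le t_1),\qquad\frac{u-s\phi_{t_1}(u)}{t_1}\quad(0\le s\le1),
\]
the first of which equals $\tilde g_\theta(u)$ at $t=0$, show that $(\theta,u)\mapsto g_\theta(u)$ is homotopic to $(\theta,u)\mapsto u$.

\medskip
\emph{Step 3: the contradiction.}
The slices \eqref{slices} deform $g_\theta(u)$ into $g_{x(\theta),\iota_1}(\hat\Lambda_\theta u)$. We now contract the loop in the subscript of $g$, keeping $\hat\Lambda_\theta$ unchanged. This gives $g_*(\hat\Lambda_\theta u)$, where $g_*=g_{x_*,\iota_1}$. Thus $(\theta,u)\mapsto g_*(\hat\Lambda_\theta u)$ is homotopic to $(\theta,u)\mapsto u$.

Fixing $\theta$, we see that $g_*$ has degree $\pm1$, so it is a homotopy equivalence from the shell to $E\setminus\{0\}$. Composing with a homotopy inverse shows that $(\theta,u)\mapsto\hat\Lambda_\theta u$ is homotopic to a map independent of $\theta$. On the other hand, the loop $J_{x(\theta)}(c)$ is contractible, because $J_x(c)$ is invertible on $\mathcal K$. By \eqref{endpoint} and the twisting, $\hat\Lambda_\theta$ is noncontractible in $GL(E)$. This contradicts the property of \eqref{hopf}.
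\end{proof}

\subsection{Bauer-type theorem}

Let $R:\R\times\R^d\times\R^d\to\R^d$ be a smooth force law. We consider the systems
\begin{equation}\label{sys}
\ddot q=R(t,q,\dot q)-\nabla V(t,q),\qquad V\in C_c^\infty(\R\times\R^d),
\end{equation}
where $\nabla$ acts on $q$. We say that $R$ has \emph{linear growth} if $|R|\le C(1+|q|+|v|)$.

\begin{definition}
The force $R$ is of \emph{Caldirola--Kanai type} if $\ddot q=R$ is the Euler--Lagrange equation, solved for $\ddot q$, of
\begin{equation}\label{CK}
L_0=\tfrac12\rho(t)|\dot q|^2+\mathcal A(t,q)\cdot\dot q-U(t,q)
\end{equation}
for some smooth $\rho>0$, $\mathcal A$ and $U$.
\end{definition}

Such a force is the sum of the friction $-(\dot\rho/\rho)\dot q$ and $\rho^{-1}$ times a Lorentz force. The following lemma is a form of the classical Helmholtz computation.

\begin{lemma}\label{lem:defect}
Suppose that $R$ is not of Caldirola--Kanai type. Then there are a time $a$, an initial state, and arbitrarily small vectors $\nu\in\R^d$ with the following property. Along the solution $q_0$ of $\ddot q=R+\nu$ with this state at time $a$, a substitution $\xi=M(t)\zeta$ with $M^TM=\mu(t)^2I$, $\mu>0$, turns the linearized equation into
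\[
\ddot\zeta=C(t)\dot\zeta+G(t)\zeta,
\]
where $C$ is symmetric and traceless, and either \textup{(A)} $C(a)\ne0$, or \textup{(B)} $C\equiv0$ and $G(a)$ is not symmetric.
\end{lemma}

\begin{proof}
Write $R_v=-\gamma I+B+C_0$, with $B$ skew and $C_0$ symmetric and traceless. Along $q_0$, solve $2\dot M=(B-\gamma I)M$ with $M(a)=I$. Then $M^TM$ is scalar and $C=M^{-1}C_0M$. If $C_0\not\equiv0$, we obtain (A).

Assume that $C_0\equiv0$. Then $MGM^{-1}=R_q+\frac14R_v^2-\frac12\frac d{dt}R_v$, and twice its skew part is
\begin{equation}\label{helm}
R_q-R_q^T-\gamma B-\big(\partial_t+v\cdot\partial_q+(R+\nu)\cdot\partial_v\big)B.
\end{equation}
This expression is affine in $\nu$, so we obtain (B) unless it vanishes for all $(t,q,v,\nu)$. Suppose that it does. Then $B$ is independent of $v$. For $k\ne i$ we have $-\partial_{v_k}\gamma=\partial_{v_k}\partial_{v_i}R_i=\partial_{v_i}B_{ik}=0$. Hence $R=\mathcal E-\gamma v+Bv$, with coefficients depending only on $(t,q)$. With $\partial_i=\partial/\partial q_i$, the vanishing of \eqref{helm} now reads
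\[
\partial_iB_{kl}+\partial_kB_{li}+\partial_lB_{ik}=\delta_{kl}\partial_i\gamma-\delta_{il}\partial_k\gamma,\qquad
\partial_k\mathcal E_i-\partial_i\mathcal E_k=(\partial_t+\gamma)B_{ik}.
\]
Taking $l=k\ne i$ gives $\gamma=\gamma(t)$. Put $\rho=\exp\int\gamma\,dt$. By the Poincar\'e lemma, the first identity gives $\rho B_{ik}=\partial_i\mathcal A_k-\partial_k\mathcal A_i$, and the second gives $\rho\mathcal E=-\partial_t\mathcal A-\nabla U$. So $R$ comes from \eqref{CK}, contrary to the hypothesis.
\end{proof}

We next add two instantaneous kicks to this linearized equation. Put $b=a+3h$ and $t=a+h\tau$, and denote $d/d\tau$ by a prime. For $W_1,W_2\in C_c^\infty(\R^d)$ consider, on $[0,3]$,
\begin{equation}\label{kick}
\zeta''=hC\zeta'+h^2G\zeta\quad(\tau\ne1,2),\qquad\zeta'(j+)-\zeta'(j-)=\nabla W_j(\zeta(j))\quad(j=1,2).
\end{equation}
Let $h$ be small. For $y=(y_1,y_2)\in\R^{2d}$, let $\zeta_y$ be the continuous function that solves the first equation and takes the values $0,y_1,y_2,0$ at $\tau=0,1,2,3$. Define a matrix $Q$ by $(Qy)_j=\zeta_y'(j-)-\zeta_y'(j+)$. The solutions of \eqref{kick} are parametrized by $y=(\zeta(1),\zeta(2))$. By linearity of the first equation, their endpoints $\beta=(\zeta(0),\zeta(3))$ satisfy
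\begin{equation}\label{model}
\mathcal B\beta=\Pi_0(y):=Qy+\big(\nabla W_1(y_1),\nabla W_2(y_2)\big),
\end{equation}
where the matrix $\mathcal B$ tends to the identity as $h\to0$.

\begin{lemma}\label{lem:model}
In both cases \textup{(A)} and \textup{(B)}, for every small $h$ there are $W_1,W_2\in C_c^\infty(\R^d)$ such that:
\begin{itemize}
\item[(i)] the component of $\{\det d\Pi_0\ne0\}$ containing $y=0$ contains a loop along which $d\Pi_0$ is noncontractible in $GL_{2d}(\R)$;
\item[(ii)] $\Pi_0$ has a transversal corank-two point.
\end{itemize}
The supports of the $W_j$ can be placed arbitrarily far from the origin without changing $\sup|\nabla W_j|$.
\end{lemma}

\begin{proof}
\emph{Step 1: the matrix $Q$.} Integration by parts gives
\[
Qy\cdot\tilde y=\int_0^3\Big(\zeta_y'\cdot\zeta_{\tilde y}'+(hC\zeta_y'+h^2G\zeta_y)\cdot\zeta_{\tilde y}\Big)d\tau.
\]
As $h\to0$, the function $\zeta_y$ tends to the piecewise linear interpolant, in $C^1$ on each piece. So the symmetric part of $Q$ tends to $\left(\begin{smallmatrix}2I&-I\\-I&2I\end{smallmatrix}\right)$. Its skew part is $\eps A_h$ with $A_h\to A$, where
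\[
\text{(A)}\quad\eps=h,\quad A=\frac12\begin{pmatrix}0&C(a)\\-C(a)&0\end{pmatrix};\qquad
\text{(B)}\quad\eps=h^2,\quad A=\frac16\begin{pmatrix}4\Phi&\Phi\\\Phi&4\Phi\end{pmatrix},
\]
and $\Phi$ is the skew part of $G(a)$. Let $-N$ be the upper right block of the symmetric part, and let $O=\diag(I,N^{-1})$. Replacing $\Pi_0(y)$ by $O^T\Pi_0(Oy)$ preserves the form \eqref{model}, the limits above and the assertion. We may therefore assume that $N=I$. The matrices $Q+\diag(K_1,K_2)$, with $K_j$ symmetric, are then exactly
\begin{equation}\label{family}
\begin{pmatrix}D_1&-I\\-I&D_2\end{pmatrix}+\eps A_h,\qquad D_1,D_2\text{ symmetric}.
\end{equation}

Take $D_2=P^{-1}$ and $D_1=P+\diag(\Sigma,I_{d-2})$, where $P$ is symmetric and invertible and $\Sigma$ lies in the space $\Sym_2$ of symmetric $2\times2$ matrices. Eliminating the last $d$ variables in \eqref{family} leaves
\[
\diag(\Sigma,I_{d-2})+\eps\big(A_{11}+A_{12}P+PA_{21}+PA_{22}P+o(1)\big).
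\]
Let $\omega(P)$ be the $(1,2)$ entry of the skew matrix $A_{11}+A_{12}P+PA_{21}+PA_{22}P$. The Schur complement on the first two variables is
\begin{equation}\label{schur}
\Theta=\Sigma+\eps\big(\omega(P)\Omega+o(1)\big),\qquad\Omega=\begin{pmatrix}0&1\\-1&0\end{pmatrix}.
\end{equation}
The remainder is independent of $\Sigma$ and tends to zero in $C^1$, locally uniformly in $P$.

Let $P_s=\diag\big(\left(\begin{smallmatrix}1&s\\s&1\end{smallmatrix}\right),I_{d-2}\big)$. In case (A), choose orthonormal coordinates in which $C(a)$ is diagonal, with first entries $c_1\ne c_2$. In case (B), choose them so that $\Phi_{12}\ne0$. A direct computation gives
\[
\text{(A)}\quad\omega(P_s)=\tfrac12(c_1-c_2)s;\qquad\text{(B)}\quad\omega(P_s)=\tfrac13\Phi_{12}(5-2s^2).
\]
In both cases $\omega(P_{1/2})\ne0$, and $\omega(P_s)$ has a simple zero $s_*$ at which $P_s$ is invertible.

\medskip
\emph{Step 2: a noncontractible loop of matrices.} Start at $Q$ and move linearly in \eqref{family} to the matrix with $(\Sigma,P)=(I,P_{1/2})$. The symmetric part stays positive definite. Next let $\Sigma=\sigma I$, with $\sigma$ going from $1$ to $-1$. The inverse of $\sigma I+\eps\omega\Omega$ has norm at most $1/|\eps\omega|$, so \eqref{schur} stays invertible. This passage would be impossible for symmetric matrices.

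We continue along a path that is independent of $h$ and on which $\det(D_1D_2-I)\ne0$. On it \eqref{family} is invertible for $\eps=0$, and hence for small $h$. First move $P$ from $P_{1/2}$ to $P_0=I$, keeping $\Sigma=-I$. Now $D_1=\diag(0,2I_{d-2})$ and $D_2=I$. From here on only the upper left $2\times2$ blocks of $D_1$ and $D_2$ change. With $\Delta=\diag(1,-1)$, they run successively through
\[
(0,(1-\lambda)I),\ \ 0\le\lambda\le1;\qquad(\lambda\Delta,-\lambda\Delta),\ \ 0\le\lambda\le2;\qquad(2e^{\theta\Omega}\Delta,-2\Delta),\ \ 0\le\theta\le2\pi.
\]
The corresponding blocks of $D_1D_2-I$ are $-I$, $-(1+\lambda^2)I$ and $-(4e^{\theta\Omega}+I)$, all invertible. On the final circle $D_2$ is constant and
\[
D_1-D_2^{-1}=\diag\big((2e^{\theta\Omega}+\tfrac12I)\Delta,\,I_{d-2}\big)
\]
makes one full turn. So this circle is noncontractible in $GL_{2d}(\R)$. Returning to $Q$ along the same path, we get a noncontractible loop $Q+\diag(K_1(s),K_2(s))$, $0\le s\le1$. We may take $K_j$ smooth on $\R$ and zero outside $(0,1)$.

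\medskip
\emph{Step 3: realization by Hessians.} Write the points of $\R^d$ as $(s,p)\in\R\times\R^{d-1}$. For each $j$, choose
\[
\tilde W_j=w_0(s)+w_1(s)\cdot p+\tfrac12w_2(s)p\cdot p\qquad\text{with}\qquad
\begin{pmatrix}w_0''&(w_1')^T\\w_1'&w_2\end{pmatrix}=K_j(s).
\]
On the axis $p=0$ the Hessian of $\tilde W_j$ is $K_j(s)$, its gradient is bounded, and $\tilde W_j=O(1+|s|)$. Let $\chi$ be a cutoff supported in the unit ball and equal to one near zero, and put $W_j=\chi(\cdot/\lambda)\tilde W_j$ with $\lambda$ large. On the axis, $\nabla^2W_j=K_j(s)+O(1/\lambda)$. Let $y_1=y_2$ run along the axis from $-2\lambda$ to $2\lambda$ and return along a semicircle. Then $d\Pi_0$ describes a loop uniformly close to a reparametrization of the loop of Step 2.

\medskip
\emph{Step 4: a transversal point.} By \eqref{schur}, the skew part of $\Theta$ along $P=P_s$ has a simple zero near $s_*$. At this zero choose $\Sigma$ so that $\Theta=0$. Now vary the upper left blocks of $D_1$ and $D_2$ by $\delta_1,\delta_2\in\Sym_2$. The first variation of $\Theta$ is $\delta_1+\Psi\delta_2$ for a linear map $\Psi$. As $h\to0$, $\Psi$ tends to congruence by the upper left block of $P_{s_*}$, so it is injective. Since the zero is simple, $\Psi$ takes some nonsymmetric value.

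The matrices $\ell\ell^T$ span $\Sym_2$. So there is a basis $\ell_1,\ell_2$ of $\R^2$ for which $\Psi(\ell_1\ell_1^T)$ is not symmetric. The plane spanned by the $\Psi(\ell_i\ell_i^T)$ meets $\Sym_2$ in a line. Choose $k_1,k_2\in\R^2$ so that this line and the $k_ik_i^T$ span $\Sym_2$; they are necessarily independent. Take polynomials in $y_1$ and in $y_2$ whose quadratic parts produce the chosen $D_1,D_2$, and whose cubic parts are $\sum_i(k_i\cdot y_1)^3$ and $\sum_i(\ell_i\cdot y_2)^3$. For these polynomials the map $y\mapsto\Theta$ vanishes at $0$ and is a submersion there.

Finally, cut off these polynomials, translate them into a ball far from the loop of Step 3, and add them to the $W_j$. Then translate the whole configuration as far from the origin as we wish. The complement of two disjoint closed balls in $\R^d$ is connected. So $y=0$ is joined to the loop by a path on which $d\Pi_0=Q$.
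\end{proof}

We can now prove our main result.

\begin{theorem}[Bauer-type theorem]\label{thm:main}
Let $d\ge2$ and let $R$ be smooth.
\begin{itemize}
\item[(i)] If $R$ is of Caldirola--Kanai type, then every system \eqref{sys} has a nondegenerate stationary principle on every interval. If $R$ also has linear growth, then every system \eqref{sys} has a least action principle on $[a,b]$, provided that $b-a$ is smaller than a positive number depending only on $R$ and $a$.
\item[(ii)] If $R$ is not of Caldirola--Kanai type, there is a time $a$ with the following property. For every $\delta>0$ and every $b>a$ close enough to $a$, there is $V\in C_c^\infty(\R\times\R^d)$ with $\sup|\nabla V|<\delta$ such that \eqref{sys} has no nondegenerate stationary principle on $[a,b]$. Moreover, some motion $q_0$ without conjugate points is a local minimizer of no $C^1$ functional satisfying \textup{(L1)} and \textup{(L2)}. If $R$ has linear growth, then $q_0$ is the only motion with its endpoints, and \eqref{sys} has no least action principle on $[a,b]$.
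\end{itemize}
\end{theorem}

\begin{proof}
(i) Use the Lagrangian $L_0-\rho V$ on $H^1$. Its Euler--Lagrange and Jacobi equations are $\rho$ times \eqref{sys} and its linearization. This gives (L1) and (N2), and Lemma \ref{lem:frac} gives (N1).

If $R=\mathcal E-\gamma v+Bv$ has linear growth, then $B$ is bounded and $|\mathcal E|\le C(1+|q|)$. After adding a total derivative to $L_0$, we may take
\[
\mathcal A_k=\rho\int_0^1s\sum_iB_{ik}(t,sq)q_i\,ds,\qquad U=-\rho\int_0^1\mathcal E(t,sq)\cdot q\,ds.
\]
Then $|\mathcal A|\le C|q|$ and $|U|\le C(1+|q|^2)$ for $a\le t\le a+1$. Since $V$ is bounded, the Poincar\'e inequality makes the action coercive when $b-a$ is small, independently of $V$. The action is then of Tonelli type, and Lemma \ref{lem:frac} applies.

(ii) Take $a,\nu,q_0,M,\mu$ from Lemma \ref{lem:defect}. Let $V_0$ be the product of $-\nu\cdot q$ and a fixed cutoff equal to one near $(a,q_0(a))$. We choose $\nu$ so that $|\nabla V_0|\le\delta/3$. Fix a small $h=(b-a)/3$, and take $W_1,W_2$ from Lemma \ref{lem:model}, with supports away from the origin. Let $\varphi\ge0$ be smooth, supported in $(-1,1)$, with integral one. For $w,r>0$ put $V=V_0+V_1$, where
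\[
V_1(t,q)=-\frac{r^2\mu(t)^2}{h^2w}\sum_{j=1}^2\varphi\Big(\frac{\tau-j}w\Big)\,W_j\Big(\frac{M(t)^{-1}(q-q_0(t))}r\Big).
\]
The substitution $q=q_0+rM\zeta$ turns \eqref{sys} into
\[
\zeta''=hC\zeta'+h^2G\zeta+r\,\mathcal R(\tau,\zeta,\zeta',r)+\frac1w\sum_{j=1}^2\varphi\Big(\frac{\tau-j}w\Big)\nabla W_j(\zeta),
\]
with $\mathcal R$ smooth. We label by $y$ the solution whose state at $\tau=3/2$ is that of $\zeta_y$.

On each window $|\tau-j|\le w$ use the time $(\tau-j)/w$. The first-order system for $(\zeta,\zeta')$ then depends smoothly on $(w,r)$ up to $w=r=0$, where it produces the jump in \eqref{kick}. Hence, on any fixed ball of labels, the solutions exist on $[0,3]$ for small $w$ and $r$, and their endpoint map tends to $\mathcal B^{-1}\Pi_0$ in $C^2$. We choose a ball that contains the loop, the joining path and the singular point of Lemma \ref{lem:model}. The change of coordinates from $y$ to $x$ is defined on the whole ball, so it does not affect the class of the loop.

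We fix $w$ small, and then $r$ so small that also $|\nabla V_1|\le\min(1,\delta/3)$. System \eqref{sys} now has a transversal corank-two point. It also has a twisted loop that is joined to $q_0$ through regular motions. Since $V_1$ vanishes near $q_0$ and $h$ is small, $q_0$ has no conjugate points. Theorems \ref{thm:A} and \ref{thm:B} give the first two assertions.

Suppose finally that $R$ has linear growth. Let $q$ be a motion with the endpoints of $q_0$, and put $\eta=q-q_0$. Since $\eta$ vanishes at both ends,
\[
\|\eta\|_\infty\le3h\|\dot\eta\|_\infty,\qquad\|\dot\eta\|_\infty\le\int_a^b|\ddot\eta|\,dt.
\]
The constants below do not depend on $W_j$, $w$ or $r$. Linear growth and $|\nabla V_1|\le1$ give $\|\dot\eta\|_\infty\le Ch(1+\|\dot\eta\|_\infty)$, so $\|\dot\eta\|_\infty\le1$ for small $h$. The force $R-\nabla V_0$ is Lipschitz on the resulting compact set. For small $h$ it follows that
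\begin{equation}\label{apriori}
\|\dot\eta\|_\infty\le2\int_a^b|\nabla V_1(t,q(t))|\,dt\le\frac{Cr}h\sum_j\sup|\nabla W_j|.
\end{equation}
Thus $|\zeta|\le C'\sum_j\sup|\nabla W_j|$. By Lemma \ref{lem:model} we may place the supports of the $W_j$ outside this ball before choosing $w$ and $r$. The integral in \eqref{apriori} then vanishes, and $q=q_0$. A local minimizer with these endpoints would have to be $q_0$, so (L1), (L2) and (L3) cannot all hold.
\end{proof}

Together with Lemma \ref{lem:frac}, the theorem gives the following consequence for fractional mechanics.

\begin{corollary}\label{cor:frac}
Let $d\ge2$, let $R$ be smooth, of linear growth and not of Caldirola--Kanai type, and take $V$ and $[a,b]$ as in Theorem \ref{thm:main}(ii). Then no action \eqref{frac} of Tonelli type has exactly the motions of \eqref{sys} as its stationary points in $H^1$. Also, no action \eqref{frac} with $L_{vv}$ invertible is stationary at all motions and satisfies \textup{(N2)} in $H^1$. This holds for any number of functions $f_i$ and any orders $\alpha_i\in(0,1)$, even if they and $L$ are chosen after $V$, $a$ and $b$.
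\end{corollary}

\section{Dissipative Systems Without an Action}
\label{sec:ex}

We consider three examples. The first applies Theorem \ref{thm:main} to common friction laws. The second shows that the obstructions also occur without kicks or any other time dependence. The third concerns the boundary conditions used for jerk systems.

\subsection{Example 1: friction depending on direction, position or speed}

Let $R=-\bg(q)\dot q$, where $\bg(q)$ is a smooth, bounded, symmetric matrix. This force is of Caldirola--Kanai type only if $\bg$ is a constant multiple of the identity. In every other case all conclusions of Theorem \ref{thm:main}(ii) hold. In particular, they hold for $\bg=df^Tdf$ when $df$ is bounded and $df^Tdf$ is not a constant multiple of the identity. Up to a constant factor, this is the force that the short-interval rule of \cite{LFC} associates with the term $\frac12|{}_a^CD_t^{1/2}f(q)|^2$.

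A force that is not affine in the velocity is never of Caldirola--Kanai type. All conclusions of part (ii) therefore hold for the regularized Coulomb friction $-\dot q/\sqrt{1+|\dot q|^2}$. The first two hold for the drag $-|\dot q|^2\dot q$.

\subsection{Example 2: two damped oscillators in a convex well}

Put $s=q_1+q_2$ and $n=q_1-q_2$. Choose smooth functions $w_0,w_2$ with $w_0''>0$ and $w_2>0$ for $s>0$, such that $(w_0,w_2)=(s^3,s)$ near $s=0$ and $(w_0,w_2)=(s^2,1)$ for $s\ge1$. With a cutoff $\chi$ equal to one on $|q|\le2$, let
\[
W=\chi\,\big(w_0(s)+w_2(s)n^2\big)+(1-\chi)(s^2+n^2).
\]
Near the origin $W=2(q_1+q_2)(q_1^2+q_2^2)$, and outside a disc $W=2|q|^2$. The Hessian of $W$ is positive definite on the ray $q_1=q_2>0$. Consider the autonomous system
\begin{equation}\label{osc}
\ddot q_i+2\gamma_i\dot q_i+(1+\gamma_i^2)q_i=\eps\,\partial_iW(q),\qquad i=1,2.
\end{equation}
Its potential is uniformly convex for small $\eps$. It has a classical Lagrangian if $\gamma_1=\gamma_2$, and also if $\eps=0$.

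\begin{theorem}\label{thm:osc}
Let $\gamma_1>0$, let $\gamma_2\ne\gamma_1$ be close enough to $\gamma_1$, and then let $\eps>0$ be small enough. On $[0,\pi]$, system \eqref{osc} has neither a least action principle nor a nondegenerate stationary principle.
\end{theorem}

\begin{proof}
Put $\bg=\diag(\gamma_1,\gamma_2)$ and $q=e^{-t\bg}y$. Then $\ddot y+y=\eps e^{t\bg}\nabla W(e^{-t\bg}y)$. All solutions are global, and we label them by $x=(u,v)=(y(0),\dot y(0))$. By variation of constants, the Jacobi matrix at time $\pi$ is $\eps e^{-\pi\bg}\mathcal J_\eps(x)$, where
\[
\mathcal J_\eps(x)=\int_0^\pi\sin t\;e^{t\bg}\,\nabla^2W(e^{-t\bg}y)\,e^{-t\bg}\,\frac{\partial y}{\partial v}\,dt.
\]
This matrix is smooth in $(\eps,x)$, also at $\eps=0$.

Since $\nabla W(0)=0$ and $\nabla^2W$ is bounded, we have $y=u\cos t+v\sin t+O(\eps|x|)$ and $\partial y/\partial v=I\sin t+O(\eps)$. The set of times at which $\nabla^2W\ne4I$ thus has measure $O(\eps+|x|^{-1})$. It follows that $\mathcal J_\eps=2\pi I+O(\eps+|x|^{-1})$. So all motions with $|x|\ge R_0$ are regular, where $R_0$ is independent of small $\eps$ and of $\gamma_2$ near $\gamma_1$.

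Near $x=0$ the map $\mathcal J_0$ is linear. With $\sigma(\lambda)=\int_0^\pi e^{\lambda t}\sin^3t\,dt$, an integration by parts gives
\[
\mathcal J_0(x)_{ij}=\sum_kW_{ijk}\,\sigma(\lambda_{ijk})\big(v_k-\tfrac13\lambda_{ijk}u_k\big),\qquad\lambda_{ijk}=\gamma_i-\gamma_j-\gamma_k,
\]
where the third derivatives of $W$ are $W_{111}=W_{222}=12$ and $W_{112}=W_{122}=4$. We claim that this linear map is an isomorphism onto the $2\times2$ matrices. If the diagonal entries vanish, then $v_k+\frac13\gamma_ku_k=0$ for $k=1,2$. Since $\gamma_1\ne\gamma_2$, the vanishing of the other two entries then means that
\[
\sigma(-\gamma_2)u_1+\sigma(\gamma_1-2\gamma_2)u_2=0,\qquad\sigma(\gamma_2-2\gamma_1)u_1+\sigma(-\gamma_1)u_2=0.
\]
The function $\sigma$ is strictly log-convex, so $\sigma(\gamma_1-2\gamma_2)\sigma(\gamma_2-2\gamma_1)>\sigma(-\gamma_1)\sigma(-\gamma_2)$. Hence $u=v=0$, as claimed. Since $\mathcal J_\eps(0)=0$, the equilibrium is a transversal corank-two point for small $\eps$, and Theorem \ref{thm:A} applies.

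Next consider the ray $u=0$, $v=(\lambda,\lambda)$, $\lambda>0$. On it $\mathcal J_0$ is positive definite when $\gamma_2=\gamma_1$. By compactness, and by linearity near the origin, $\mathcal J_0$ remains invertible for $0<\lambda\le R_0$ when $\gamma_2$ is close to $\gamma_1$. Take $x_1$ on this ray close to the origin, and define a small loop by $\mathcal J_0(x(\theta))=e^{\theta\Omega}\mathcal J_0(x_1)$. For small $\eps$ this is a twisted loop. The ray joins it, through regular motions, to the connected set $|x|\ge R_0$.

Finally, $|\Pi(x)|\le C|x|$, so every motion with sufficiently large endpoints lies in that set. By Theorem \ref{thm:B}, conditions (L1) and (L2) exclude a local minimizer with such endpoints.
\end{proof}

The failure of (L3) is not caused by a lack of motions. The endpoint map of \eqref{osc} differs from a linear isomorphism by a bounded map, so any two points are joined by a motion.

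\subsection{Example 3: jerk systems and fixed velocities}

The Lagrangians of \cite{Lazo,LFC} may also contain ${}_a^CD_t^\alpha g(\dot q)$, and the velocity is then fixed at both ends as well. For these boundary conditions there is a more elementary obstruction, which also holds for $d=1$.

Consider a smooth system of order $m$ in $\R^d$, solved for its highest derivative. Suppose that the variations fix $k>md$ independent continuous linear data on a path space. Let $S$ be a $C^1$ functional that satisfies (L2) and all of whose stationary points are solutions. Then $S$ has no strict local minimizer.

Indeed, let $p$ be one. For $p'$ near $p$, minimize $S(p'+u)$ over a small closed ball of variations $u$. By Lemma \ref{lem:wlsc} the minimizers tend to zero as $p'\to p$, so they give stationary points. The data of the solutions would then cover an open subset of $\R^k$. This is impossible, since they form a smooth image of an open subset of $\R^{md}$. The argument applies to scalar jerk equations with $q$ and $\dot q$ fixed at both ends, where $k=4$ and $md=3$. It also applies to second-order systems with the same boundary conditions.

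\section{Conclusions}
\label{sec:con}

We have classified the smooth force laws, with at least two degrees of freedom, that admit an exact fixed-endpoint action principle on short intervals in every compactly supported time-dependent potential. For nondegenerate stationary principles, and for least action principles when the force has linear growth, they are precisely the forces of Caldirola--Kanai type. Fractional derivatives of functions do not enlarge this class, and neither does any other nonlocal term compatible with Definitions \ref{def:L} and \ref{def:N}. Individual systems outside the class may still have nonlocal actions, as the linear systems of Remark \ref{rem:tonti} do. The obstructions appear when a nonlinear force focuses the motions.

Two questions remain open. The first is whether the classification is unchanged when $R$ and $V$ are both required to be autonomous; Theorem \ref{thm:osc} shows that the obstructions do occur in that setting. The second is whether Theorem \ref{thm:B} has an analogue for saddle points, which would treat stationary principles without condition (N2).

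\end{document}
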